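# The critical stepsize for fixed points of iterative hard thresholding in compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed-point analysis of Iterative Hard Thresholding (IHT) by Cartis and Thompson gives guarantees that improve with the stepsize $\alpha$ at which an algorithm's output is a fixed point. We ask how large this stepsize can be made. For Gaussian $n\times N$ matrices with $n/N\to\delta\in(0,1)$, sparsity ratio $k/n\to\rho\in(0,1/2)$ and bounded signal-to-noise ratio per coefficient, we find a sharp threshold at $\alpha=1/(1-\rho)$. The global solution of the $l_0$-constrained least-squares problem is a fixed point below this value and is not one above it. Below the threshold, a polynomial-time algorithm finds exact fixed points, and its output hardly changes when a column of the matrix is resampled. Above it, no algorithm with this insensitivity, and no suitably normalized polynomial of degree $o(n)$, comes close to a fixed point. The last statement also covers spurious fixed points of noiseless problems.

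## 1 Introduction

Compressed sensing concerns the following problem.

**Noisy sparse recovery:** *Estimate a $k$-sparse vector $x^*\in\mathbb R^N$ from $b=Ax^*+e\in\mathbb R^n$, where $2k<n<N$.*

A natural estimator is the solution $\hat x$ of the $l_0$-problem
$$\min\ \Psi(x):=\|b-Ax\|^2\quad\text{subject to}\quad\|x\|_0\le k. \tag{1.1}$$
IHT [5] attacks (1.1) by iterating $x\mapsto H_k\{x+\alpha A^T(b-Ax)\}$, where $H_k$ retains the $k$ entries of largest magnitude. Cartis and Thompson [6] call the fixed points of this map *$\alpha$-stable*. They prove recovery by showing that an algorithm reaches an $\alpha$-stable point, and that all such points lie near $x^*$.

The second step becomes easier as $\alpha$ grows, so the method is limited by the stability that the first step can deliver. With $U_s$ denoting the upper restricted isometry constant of order $s$, [6] obtains any $\alpha<1/(1+U_{2k})$ for IHT, and a comparable value for Normalised IHT. This suggests the question studied here.

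*How much stability can be delivered, either by some other algorithm or by solving (1.1) exactly?*

The best earlier answer we know is due to Beck and Eldar [1]. They show that coordinatewise minimizers of (1.1), including $\hat x$, are $1/(1+U_2)$-stable, and they give algorithms whose limit points have this property. For Gaussian matrices this value tends to $1$. We know of no earlier matching upper bound. The large-system behaviour of (1.1) has been studied by the nonrigorous replica method [15], but we shall not need its optimal value.

Our contributions are the following.

**1) The solution of the $l_0$-problem has limiting stability exactly $1/(1-\rho)$.** The limit depends on neither the undersampling ratio, the signal nor the noise level (Theorem 5.1).

**2) Every smaller stability is attainable in polynomial time.** The algorithm returns an exact fixed point, and is insensitive to resampling a column of $A$ (Theorem 5.2).

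**3) No larger stability is attainable by an insensitive algorithm.** The probability of even approaching such a point is at most a constant times the sensitivity, plus $O(1/n)$ (Theorem 5.3).

The factor $1/(1-k/n)$ is familiar from the Onsager correction in approximate message passing [8]. Here it arises because projecting out $k$ *independent* columns leaves a fraction $1-k/n$ of a column's squared norm. The difficulty is that our supports depend on every column, and one atypical column can destroy stability.

The closest work to our third result is that of Huang and Sellke [12]. Addressing conjectures in [2, 14], they proved low-degree hardness of finding gapped local optima of the Sherrington–Kirkpatrick model. See also [11] on isolated perceptron solutions and [10] on the use of algorithmic stability. We borrow from [12] the idea that perturbing the data puts coordinates into a gap, and the use of a bounded number of spectral outliers, which goes back to Subag [16]. Our proof replaces their overlap-gap argument by a counting argument, which also applies to the global minimizer.

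**Outline of the paper.** Section 2 gives the definitions and the algorithm. Section 3 contains deterministic lemmas and Section 4 their probabilistic counterparts. Section 5 states, discusses and proves the main results, except for the analysis of the algorithm, which is in Appendix A.

**Notation.** The columns of $A$ are $a_j$, and $\Lambda=\operatorname{supp}(x^*)$. A set used as a subscript denotes restriction, with zero padding where needed. We write $\triangle$ for symmetric difference and $\|\cdot\|$ for the Euclidean or operator norm. The orthogonal projection onto $(\operatorname{range}A_W)^\perp$ is $Q_W$. For disjoint $W,D$ we put
$$M(W,D)=A_D^TQ_WA_D.$$
Throughout, $\mu=1-\rho$.

## 2 Stable points and an algorithm for finding them

Assume that any $2k$ columns of $A$ are linearly independent, as holds almost surely for Gaussian matrices. A *support* is a set $\Gamma$ of $k$ indices. Let $x^\Gamma$ be the least-squares solution on $\Gamma$, and put
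$$r^\Gamma=b-Ax^\Gamma,\qquad g^\Gamma=A^Tr^\Gamma,\qquad \theta^\Gamma=\min_{i\in\Gamma}|x_i^\Gamma|,\qquad \Psi(\Gamma)=\|r^\Gamma\|^2.$$
We drop superscripts when the support is clear. Note that $g$ vanishes on $\Gamma$.

**Definition 2.1 (Stability [1, 6]).** The support $\Gamma$ and the point $x^\Gamma$ are *$\alpha$-stable* if $\theta\ge\alpha\|g\|_\infty$. The *stability* of $\Gamma$ is $\alpha(\Gamma)=\theta/\|g\|_\infty$.

An *algorithm* is any measurable map $F(A,b,\omega)\in\mathbb R^N$, where $\omega$ is an independent random seed. Let $A'$ be an independent copy of $A$, and let $A^D$ be $A$ with its columns in $D$ replaced by those of $A'$. *Resampling $D$* means replacing $(A,b)$ by $(A^D,A^Dx^*+e)$ and keeping the seed. The resulting output is $F^D$.

**Definition 2.2 (Average sensitivity, cf. [17]).**
$$\operatorname{Sens}(F)=\frac1N\sum_{j=1}^N\mathbb E\min\{1,\|F-F^{\{j\}}\|^2\}.$$

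Our algorithm begins with a randomized block version of Hard Thresholding Pursuit [9] at stepsize $1/\mu$. It ends with single exchanges, in the spirit of [1, 13]. Write $z^\Gamma=x^\Gamma+g^\Gamma/\mu$.

> **Algorithm 2.3.** Given an integer $B\ge1$ and $\gamma>0$:
>
> **Step 0.** Set $\Gamma=\{1,\dots,k\}$. Draw $T$ uniformly from $\{0,\dots,B^2-1\}$.
>
> **Step 1.** Repeat the following $T$ times. Colour the indices independently and uniformly with $B$ colours, and let $E$ be the class of a uniformly chosen colour. Draw independent $u_j$ uniformly from $[0,1/B]$. Replace $\Gamma\cap E$ by the $|\Gamma\cap E|$ indices in $E$ with the largest scores $n(z_j^\Gamma)^2+u_j$.
>
> **Step 2.** Call the current support $\Gamma_\circ$. While exchanging one index can lower $\Psi(\Gamma)+\gamma|\Gamma\setminus\Gamma_\circ|/n$ by at least $\gamma/n$, make the first such exchange. Return $x^\Gamma$.

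Step 2 makes at most $n\|b\|^2/\gamma$ exchanges, each found by solving at most $kN$ least-squares problems.

## 3 Deterministic properties of stable points

For every support $\Gamma$ and every $y\in\mathbb R^N$,
$$\Psi(y)-\Psi(x)=-2\langle g,y-x\rangle+\|A(y-x)\|^2. \tag{3.1}$$

**Lemma 3.1 (One exchange).** *Let $i\in\Gamma$, $j\notin\Gamma$ and $\nu\ge\|Q_{\Gamma\setminus\{i\}}A_{\{i,j\}}\|^2$. Exchanging $i$ for $j$ lowers $\Psi(\Gamma)$ by at least $g_j^2/\nu-\nu x_i^2$.*

*Proof.* With $Q=Q_{\Gamma\setminus\{i\}}$ we have $Qb=r+x_iQa_i$. For every $t$, the new value is at most
$$\|Q(b-ta_j)\|^2\le\|r\|^2-2tg_j+\nu(x_i^2+t^2).$$
Take $t=g_j/\nu$. ∎

**Lemma 3.2 (Two stable points).** *If $\Gamma$ and $\Gamma'$ are $\alpha$-stable and $d=x^\Gamma-x^{\Gamma'}$, then $\|Ad\|^2\le\alpha^{-1}\|d_{\Gamma\triangle\Gamma'}\|^2$.*

*Proof.* Use primes for $\Gamma'$, and put $I=\Gamma\setminus\Gamma'$ and $J=\Gamma'\setminus\Gamma$. Since $|I|=|J|$, stability gives $\alpha\|g_J\|\le\|x_I\|$ and $\alpha\|g'_I\|\le\|x'_J\|$, as in [6]. Hence
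$$\|Ad\|^2=\langle x-x',g'-g\rangle=\langle x_I,g'_I\rangle+\langle x'_J,g_J\rangle\le\frac2\alpha\|x_I\|\|x'_J\|\le\frac1\alpha\|d_{I\cup J}\|^2.\qquad∎$$

**Lemma 3.3 (Shrinking the residual).** *For $\lambda\in(0,1)$, the linear map $T_\Gamma b=b-\lambda Q_\Gamma b$ has determinant $(1-\lambda)^{n-k}$. It preserves $x=x^\Gamma$ and multiplies $r^\Gamma$ and $g^\Gamma$ by $1-\lambda$. The objective $\Psi'$ for the data $T_\Gamma b$ satisfies*
$$\Psi'(y)-\Psi'(x)=(1-\lambda)[\Psi(y)-\Psi(x)]+\lambda\|A(y-x)\|^2. \tag{3.2}$$

*Proof.* The map is the identity on $\operatorname{range}A_\Gamma$ and multiplication by $1-\lambda$ on its orthogonal complement. Apply (3.1) to both objectives. ∎

## 4 Probabilistic analysis for Gaussian matrices

**Roadmap.** We first show that, for small $D$, the matrices $M(W,D)$ are close to $\mu I$ outside a subspace of bounded dimension. When $\alpha>1/\mu$, Lemma 3.2 forces differences of nearby stable points to have a substantial component in this subspace. Such points are therefore few. We then show how resampling turns this scarcity into a probability bound.

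We use the following assumptions, in which $S$ is an arbitrary constant.

**A.1** As $n\to\infty$, $n/N\to\delta\in(0,1)$ and $k/n\to\rho\in(0,1/2)$. The entries of $A$ are independent $\mathcal N(0,1/n)$. Independently, $e\sim\mathcal N(0,\sigma^2I/n)$ with $0\le\sigma\le1$. The signal $x^*$ is deterministic and $k$-sparse, with $\|x^*\|\le S$.

**A.2** In addition, $\sigma=1$ and $\|x^*\|_\infty\le S/\sqrt n$.

Stability is invariant under scaling $b$, so $\sigma=1$ is only a normalization of a positive noise level. We assume A.1 from now on, and take $n$ large. The constants $c,C>0$ may change from line to line. They depend on $\delta,\rho,S$, and in Sections 4.2 and 5 also on the other fixed parameters.

### 4.1 Spectral bounds

There are constants $c_0,C_0>0$ such that, with probability at least $1-e^{-cn}$,
$$\|A\|\le C_0,\qquad\|A^Tv\|\ge c_0\|v\|\ \text{ for all }v,\qquad\|Ay\|\ge c_0\|y\|\ \text{ for all }2k\text{-sparse }y. \tag{4.1}$$
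The first two bounds are standard [7]. The third is the fact that the lower restricted isometry constant stays bounded away from $1$ when its order is a fixed fraction, less than one, of $n$ [4]. It implies $M(W,D)\succeq c_0^2I$ whenever $|W\cup D|\le2k$.

Under A.2, the same fact for the matrix $[A,e]$ and order $2k+1$ gives
$$\|r^\Gamma\|\ge c_0\quad\text{for every support }\Gamma. \tag{4.2}$$
Let $\mathcal R$ be the event that (4.1) holds, that $\|e\|\le2$ and, under A.2, that (4.2) holds. Then $\mathbb P(\mathcal R)\ge1-e^{-cn}$. On $\mathcal R$, every support satisfies
$$\|x\|,\|r\|,\|g\|\le C,\qquad\theta\le C/\sqrt n,\qquad\|g\|_\infty\ge c\|r\|/\sqrt n. \tag{4.3}$$
The last inequality needs only (4.1).

We need one more standard bound [7]. Let $U$ be an $n\times2$ matrix with independent $\mathcal N(0,1/n)$ entries, and let $Q$ be an independent orthogonal projection of rank $n-k+1$. For fixed $\epsilon\in(0,1)$,
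$$\mathbb P(\|QU\|^2>\mu+\epsilon)\le e^{-c\epsilon^2n}. \tag{4.4}$$

**Lemma 4.1 (Boundedly many outliers).** *For every $\epsilon\in(0,1)$ there are $\eta_0>0$ and integers $p,K$ such that the following holds with probability at least $1-e^{-cn}$. For all disjoint $W,D$ with $k-\eta_0n\le|W|\le k$ and $|D|\le\eta_0n$, the matrix $M=M(W,D)$ has these properties.*

*(a) At most $p$ eigenvalues lie outside $[\mu-\epsilon/2,\mu+\epsilon/2]$.*

*(b) Among any $K$ disjoint subsets of $D$ there is one, $E$, such that $\|(M-\mu I)v\|\le\epsilon\|v\|$ for all $v$ supported on $E$.*

*Proof.* Fix $W,D$ and condition on $A_W$. Then $M=Z^TZ$, where $Z$ is $(n-|W|)\times|D|$ with independent $\mathcal N(0,1/n)$ entries. Let $\mathcal S$ be the set of matrices whose singular values are all within $\epsilon/12$ of $\sqrt\mu$. For small $\eta_0$, we have $\mathbb P(Z\in\mathcal S)\ge1/2$ by [7].

If (a) fails, more than $p$ singular values of $Z$ differ from $\sqrt\mu$ by at least $\epsilon/6$. By Mirsky's inequality, the Frobenius distance from $Z$ to $\mathcal S$ is then at least $\sqrt p\,\epsilon/12$. Gaussian isoperimetry bounds the probability of this by $\exp(-np\epsilon^2/288)$. There are at most $3^N$ pairs $(W,D)$, so a large constant $p$ gives (a).

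Let $\Pi$ project onto the outlying eigenvectors. Its trace is at most $p$, so one of the $K$ sets has $\sum_{i\in E}\Pi_{ii}\le p/K$. For $v$ supported there, (4.1) gives
$$\|(M-\mu I)v\|\le\big[\epsilon/2+(C_0^2+1)\sqrt{p/K}\,\big]\|v\|.$$
A large constant $K$ gives (b). ∎

### 4.2 Counting and resampling

**Lemma 4.2 (Few stable points in a ball).** *Let $\alpha>1/\mu$ and $\zeta>0$. There are $\eta\in(0,1)$, an integer $q$, and an event $\mathcal C$ depending only on $A$, with $\mathbb P(\mathcal C)\ge1-e^{-cn}$, on which (4.1) and the following hold. For all $b\in\mathbb R^n$ and $y\in\mathbb R^N$, at most $n^q$ supports are $\alpha$-stable with $\|r^\Gamma\|\ge\zeta$ and $\|x^\Gamma-y\|\le\eta$.*

*Proof.* Choose $\epsilon$ with $\alpha(\mu-\epsilon)>1$. Let $\mathcal C$ be the event that (4.1) and Lemma 4.1 hold. Each support in the family has $\theta\ge\alpha\|g\|_\infty\ge c/\sqrt n$. Hence any two members satisfy
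$$c\,|\Gamma\triangle\Gamma'|/n\le\|x^\Gamma-x^{\Gamma'}\|^2\le4\eta^2. \tag{4.5}$$
Put $c_1=c_0[1-1/(\alpha(\mu-\epsilon))]^{1/2}$, and fix an integer $L>(1+4/c_1)^p$.

Take any $L$ members. Let $W$ be their intersection and $D$ their union with $W$ removed. By (4.5), $|D|\le CL\eta^2n$, so Lemma 4.1 applies if $\eta$ is small. Let $\Pi$ project onto the outlying eigenvectors of $M=M(W,D)$.

Let $d$ be the difference of two of the $L$ points. Then $Ad$ is a difference of residuals, so it is orthogonal to the columns of $A_W$. Thus $Ad=Q_WA_Dd_D$, and Lemma 3.2 gives
$$\alpha^{-1}\|d_D\|^2\ge\|Ad\|^2=d_D^TMd_D\ge(\mu-\epsilon)\big(\|d_D\|^2-\|\Pi d_D\|^2\big).$$
The first inequality also gives $\|d_D\|\ge\|Ad\|\ge c_0\|d\|$. Therefore
$$c_1\|d\|\le\|\Pi d_D\|\le\|d\|.$$
The range of $\Pi$ has dimension at most $p$. By a volume comparison there, the $L$ points cannot lie in a ball of radius $R$ and have all mutual distances above $R/2$.

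It follows that the members in any ball of radius $R$ are covered by $L$ balls of radius $R/2$. Start from $R=\eta$ and halve $\lceil\log_2n\rceil$ times. By (4.5), each resulting ball contains at most one member. The family therefore has at most $L^{\lceil\log_2n\rceil}\le n^q$ members. ∎

Fix an integer $m$, and let $J$ be a uniformly random $m$-subset of $\Lambda^c$, independent of everything else. Resampling $J$ leaves $b$ unchanged. The triple $(A^J,b,\omega)$ has the law of $(A,b,\omega)$ and is *independent of $J$*.

**Lemma 4.3 (Resampling).** *Let $\alpha>\alpha'>0$ and $\zeta>0$. Let $\mathcal E\subseteq\mathcal R$ be an event, $\Gamma$ a support and $\mathcal L$ a family of supports, all determined by $(A,b,\omega)$. Suppose that, on $\mathcal E$, the support $\Gamma$ is $\alpha$-stable with $\|r^\Gamma\|\ge\zeta$. Let $Y$ count the $\alpha'$-stable members of $\mathcal L$, and put $\mathcal L^J=\mathcal L(A^J,b,\omega)$. Then*
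$$c\,\mathbb P(\mathcal E)\le\mathbb P(\mathcal E,\ J\cap\Gamma=\emptyset,\ \Gamma\notin\mathcal L^J)+\mathbb EY\Big/\binom{N-k}{m}. \tag{4.6}$$

*Proof.* Condition on $(A,b,\omega)\in\mathcal E$. Since $N-2k\ge cN$, the set $J$ avoids $\Gamma$ with probability at least $c$. The new correlations $\langle a'_j,r\rangle$ are independent $\mathcal N(0,\|r\|^2/n)$ variables. Stability and (4.3) give $c\le\sqrt n\,\theta/\|r\|\le C$. So, with probability at least $c$, the set $J$ avoids $\Gamma$ and
$$\theta/\alpha<|\langle a'_j,r\rangle|\le\theta/\alpha'\quad\text{for all }j\in J.$$

In this case $\Gamma$ is $\alpha'$-stable for the resampled data, and for those data
$$J=\{j:\alpha|g_j^\Gamma|>\theta^\Gamma\}.$$
If also $\Gamma\in\mathcal L^J$, then $J$ belongs to a list of at most $Y(A^J,b,\omega)$ sets determined by $(A^J,b,\omega)$. By independence, the probability of this is at most the last term of (4.6). ∎

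## 5 The critical stepsize

### 5.1 Statement of main results

Let $\hat\Gamma$ be the optimal support in (1.1). Under A.2 it is almost surely unique, because $\|Q_\Gamma b\|^2-\|Q_{\Gamma'}b\|^2$ is a nonzero polynomial in $b$ when $\Gamma\ne\Gamma'$.

**Theorem 5.1 (Stability of the $l_0$ solution).** *Under A.1 and A.2,*
$$\alpha(\hat\Gamma)=\frac{\min_{i\in\hat\Gamma}|\hat x_i|}{\|A^T(b-A\hat x)\|_\infty}\ \longrightarrow\ \frac1{1-\rho}\qquad\text{in probability.}$$

**Theorem 5.2 (Below the critical stepsize).** *Assume A.1 and A.2, and let $0<\alpha<1/(1-\rho)$ and $\xi>0$. There are $B$ and $\gamma$ such that, for all large $n$, Algorithm 2.3 returns an $\alpha$-stable point with probability at least $1-\xi$, and its sensitivity is at most $\xi$.*

**Theorem 5.3 (Above the critical stepsize).** *Assume A.1, and let $\alpha>1/(1-\rho)$ and $\zeta>0$. There are $\eta,C>0$ such that every algorithm $F$ satisfies*
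$$\mathbb P\big(\text{some }\alpha\text{-stable }\bar x\text{ has }\|b-A\bar x\|\ge\zeta\text{ and }\|F-\bar x\|\le\eta\big)\le C\Big(\frac1n+\operatorname{Sens}(F)\Big). \tag{5.1}$$
*Under A.2, the condition on the residual may be omitted.*

**Corollary 5.4 (Low-degree polynomials).** *Suppose that, for each seed, $F$ is a polynomial of degree at most $\ell$ in $(A,b)$. Then the probability in (5.1) is at most $C(1+\ell\,\mathbb E\|F\|^2)/n$.*

### 5.2 Discussion of results

**Consequences for IHT.** Without noise, $\hat x=x^*$ is a fixed point for every stepsize. Under A.2 this fails however large $S$ is. An IHT sequence converging to $\hat x$ eventually has support $\hat\Gamma$, and passing to the limit shows that $\hat\Gamma$ is $\alpha$-stable. So if $\alpha>1/(1-\rho)$ then, with probability tending to one, IHT converges to the solution of (1.1) from no starting point.

**Noiseless case.** When $\sigma=0$, (4.1) gives $\|b-A\bar x\|\ge c_0\|\bar x-x^*\|$. Theorem 5.3 then covers all fixed points at least a fixed distance from $x^*$. It holds for all $\delta\in(0,1)$ and $\rho\in(0,1/2)$, whether or not $x^*$ is the only fixed point.

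**A union bound cannot locate the threshold.** The expected number of stable points remains exponentially large beyond $1/\mu$. To see this, take $x^*=0$ and $\sigma=1$. For a fixed support, rotation invariance and the distribution results in [6, Section 4.1] give
$$(x_\Gamma,g_{\Gamma^c})\ \overset{d}{=}\ \big(v/\sqrt P,\ \sqrt R\,w/n\big).$$
Here $v,w$ are standard Gaussian vectors, $P\sim\chi^2_{n-k+1}$ and $R\sim\chi^2_{n-k}$, all independent.

Choose $t$ with $\mathbb P(|v_1|>t)=k/N$. The support is $(1+\epsilon)/\mu$-stable if $\min|v_i|\ge(1-\epsilon)t$, $\max|w_j|\le t$ and $P,R\le(1-2\epsilon)\mu n$. The expected number of such supports is at least $(1+c\epsilon)^ke^{-C\epsilon^2n}/(N+1)$, with $c,C$ independent of $\epsilon$. This grows exponentially for small fixed $\epsilon$.

**Scope.** Theorems 5.2 and 5.3 match within the class of algorithms with small sensitivity. Theorem 5.3 is not a lower bound against all polynomial-time algorithms. We also do not prove that stable points beyond the threshold exist with high probability.

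### 5.3 Proof of the results above the critical stepsize

**Proof of Theorem 5.3.** Fix $\alpha'\in(1/\mu,\alpha)$. Apply Lemma 4.2 to $(\alpha',\zeta)$, call the resulting radius $2\eta$, and set $m=q+1$.

Let $\mathcal E$ be the intersection of $\mathcal R$ with the event in (5.1), and let $\Gamma$ be the first support witnessing it. On $\mathcal C$, let $\mathcal L$ consist of the supports with $\|r\|\ge\zeta$ and $\|x-F\|\le2\eta$. Off $\mathcal C$, let $\mathcal L$ be empty. Then $Y\le n^q$, so the last term in (4.6) is $O(1/n)$.

If $J$ avoids $\Gamma$, resampling changes neither $x^\Gamma$ nor $r^\Gamma$. The event in the other term of (4.6) thus requires that $A^J$ fails $\mathcal C$ or that $\|F-F^J\|>\eta$. Resample the columns of $J$ one at a time, in random order. Each step is distributed as the resampling of a uniform index in $\Lambda^c$. Markov's inequality gives
$$\mathbb P(\|F-F^J\|>\eta)\le m\Big(\frac m\eta\Big)^2\frac N{N-k}\operatorname{Sens}(F).$$
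This proves (5.1). The last assertion follows from (4.2). ∎

**Proof of Corollary 5.4.** The map $F$ also has degree at most $\ell$ in $(A,e)$. Each term of its Hermite expansion involves at most $\ell$ columns. By orthogonality, $\sum_j\mathbb E\|F-F^{\{j\}}\|^2\le2\ell\,\mathbb E\|F\|^2$. ∎

### 5.4 Proof of the result for the $l_0$ solution

**Roadmap.** We do not know that $\hat x$ is insensitive. For the upper bound, we show instead that $\hat\Gamma$ remains nearly optimal after resampling, and that few stable supports are nearly optimal. For the lower bound, we show that $\hat\Gamma$ can be reconstructed from data almost independent of the two columns that determine its stability.

**Upper bound.** Fix $\alpha>\alpha'>1/\mu$. Take $\eta,q,\mathcal C$ from Lemma 4.2 for $(\alpha',c_0/2)$, and set $m=q+1$. We apply Lemma 4.3 with $\Gamma=\hat\Gamma$, $\zeta=c_0$ and $\mathcal E=\mathcal R\cap\{\alpha(\hat\Gamma)\ge\alpha\}$. For a constant $\tau>0$, put
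$$\mathcal L=\{\Gamma:\Psi(\Gamma)\le\Psi(\hat\Gamma)+\tau/n\}$$
on $\mathcal R\cap\mathcal C$, and let $\mathcal L$ be empty otherwise. The constants below do not depend on $\tau$.

Let $\tilde x$ minimize the resampled objective $\tilde\Psi$. Deleting its entries in $J$ gives a feasible point for the original problem. The residual of $\tilde x$ is orthogonal to the columns it uses, so
$$\Psi(\hat\Gamma)\le\tilde\Psi(\tilde x)+\|A'_J\tilde x_J\|^2.$$
Now $J$ is independent of the resampled data. On the event that those data satisfy $\mathcal R$, the last term therefore has expectation at most $C/n$. If $J$ avoids $\hat\Gamma$, then $\tilde\Psi(\hat\Gamma)=\Psi(\hat\Gamma)$. By Markov's inequality, the first term on the right of (4.6) is at most $C/\tau+o(1)$.

To bound $\mathbb EY$, fix $A\in\mathcal C$ and let $\phi$ be the density of $b$. Use Lemma 3.3 with $\lambda=\tau/(c_0^2\eta^2n)$. Suppose that $\Gamma$ is counted by $Y$ at $b$, and put $b'=T_\Gamma b$. At $b'$ the support $\Gamma$ is still $\alpha'$-stable, with residual norm at least $c_0/2$. By (3.2), the minimizer $\hat x(b')$ satisfies
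$$0\ge-\tau/n+\lambda c_0^2\|\hat x(b')-x^\Gamma\|^2,$$
so it lies within $\eta$ of $x^\Gamma$. For a given $b'$, at most $n^q$ supports have these three properties, by Lemma 4.2.

Moreover,
$$\frac{\phi(b)}{\phi(b')}=\exp\Big\{\frac n2\big(\|e-\lambda r^\Gamma\|^2-\|e\|^2\big)\Big\}\le e^{C\tau},\qquad(\det T_\Gamma)^{-1}\le e^{C\tau}.$$
Change variables from $b$ to $b'$ separately for each $\Gamma$, and sum. This gives $\mathbb EY\le e^{C\tau}n^q$.

Hence (4.6) yields $\limsup_n\mathbb P(\mathcal E)\le C/\tau$. Since $\tau$ is arbitrary, $\mathbb P(\alpha(\hat\Gamma)\ge\alpha)\to0$.

**Lower bound.** We first show that the optimum is attained with a margin, in the spirit of the winner gap of [3]. Fix $A$ satisfying (4.1) and put $\lambda=n^{-2}$. Let $\Omega_\Gamma$ be the set of $b$ for which $\Gamma$ is the unique optimal support. By (3.2), $T_\Gamma\Omega_\Gamma\subseteq\Omega_\Gamma$, so these images are disjoint.

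Since $x^*$ is feasible, the optimal residual satisfies $\|\hat r\|\le\|e\|$. Thus $\|e-\lambda\hat r\|\le(1+\lambda)\|e\|$, and
$$\mathbb P\Big(b\in\bigcup_\Gamma T_\Gamma\Omega_\Gamma\ \Big|\ A\Big)=(1-\lambda)^{n-k}\int\phi(b-\lambda\hat r)\,db\ge\frac{(1-\lambda)^{n-k}}{(1+\lambda)^n}\ge1-\frac2n.$$
On this event, (3.2) gives
$$\Psi(y)\ge\Psi(\hat x)+n^{-2}\|A(y-\hat x)\|^2\quad\text{for every }k\text{-sparse }y. \tag{5.2}$$

Assume (5.2) and $\mathcal R$. For the support $\hat\Gamma$, choose $i\in\hat\Gamma$ with $|\hat x_i|=\theta$ and $j\notin\hat\Gamma$ with $|g_j|=\|g\|_\infty$. Optimality, Lemma 3.1 with $\nu=C_0^2$, and (4.2)–(4.3) give $c/\sqrt n\le\theta\le C/\sqrt n$.

For each $(k-1)$-set $W$ avoiding $i$ and $j$, put
$$f_W(t)=\|Q_W(b-ta_i)\|^2.$$
By (5.2), the set $\hat W=\hat\Gamma\setminus\{i\}$ minimizes $f_W(\hat x_i)$ with margin at least $cn^{-3}$. Each $f_W$ is $C$-Lipschitz on $[-1,1]$. So $\hat W$ is also the unique minimizer at the point $t\in n^{-4}\mathbb Z$ nearest to $\hat x_i$.

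Now fix a *deterministic* triple $(i,j,t)$ with $i\ne j$, $t\in n^{-4}\mathbb Z$ and $|t|\le C/\sqrt n$. Let $W(i,j,t)$ be the first minimizer of $f_W(t)$. It depends only on the columns outside $\{i,j\}$ and on
$$w=e+A_{\{i,j\}}h,\qquad h=(x_i^*-t,\ x_j^*)^T.$$
Computing covariances shows that
$$U=(A_{\{i,j\}}-eh^T)(I+hh^T)^{-1/2}$$
has independent $\mathcal N(0,1/n)$ entries and is independent of $w$ and the other columns. Hence (4.4) applies to $Q_{W(i,j,t)}U$. By A.2, $\|h\|=O(n^{-1/2})$, so $\|U-A_{\{i,j\}}\|=O(n^{-1/2})$ on $\mathcal R$.

There are only polynomially many triples. A union bound shows that, with probability tending to one, the indices chosen above satisfy
$$\|Q_{\hat W}A_{\{i,j\}}\|^2\le\mu+2\epsilon.$$
Optimality and Lemma 3.1 now give $\|g\|_\infty\le(\mu+2\epsilon)\theta$. Since $\epsilon$ is arbitrary, Theorem 5.1 follows. ∎

## 6 Conclusions and future directions

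The stability parameter in the analysis of [6] has a critical value, $1/(1-\rho)$. It is the limiting stability of the exact $l_0$ solution, and also the supremum of the stabilities that insensitive algorithms can deliver. By this measure, exhaustive search gains nothing over a polynomial-time method.

Two questions remain open. The first is whether stable points beyond the threshold exist with high probability, as their analogues do for random graphs [14]. The second is whether Theorem 5.1 holds when a single signal coefficient is comparable to $\|e\|$, which A.2 excludes.

## Appendix A. Proof of the result below the critical stepsize

**Roadmap.** Lemma A.1 shows that Step 1 is insensitive to resampling $o(n)$ columns. Lemma A.2 shows that it makes
$$G(\Gamma)=\|H_k(z^\Gamma)\|^2-\|z^\Gamma_\Gamma\|^2\ge0$$
small. Lemma A.3 shows that Step 2 then changes few indices. The final support is therefore close enough to one independent of any given pair of columns for (4.4) to apply.

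We assume A.2 and work on $\mathcal R$. We also assume the first and third bounds in (4.1) for $[A,A']$, which hold with probability tending to one after adjusting the constants. Here $c,C$ depend only on $\delta,\rho,S$.

**Lemma A.1.** *Fix $B$ and $t$, and let $\Gamma$ be the support after $t$ rounds of Step 1. Use tildes for the run with $D$ resampled. For every sequence $\ell=o(n)$, the following hold in probability, uniformly over $|D|\le\ell$:*
$$\text{(i) }|\Gamma\triangle\tilde\Gamma|=o(n),\qquad\text{(ii) }\|z_D\|=o(1),\qquad\text{(iii) }\|x-\tilde x\|+\|g-\tilde g\|=o(1).$$

*Proof.* We use induction on $t$. Statement (i) is trivial for $t=0$.

*(i) implies (ii).* The set $W=\Gamma\setminus D$ belongs to a family of $e^{o(n)}$ sets, disjoint from $D$ and determined by $\tilde\Gamma$ and $D$. This family is independent of $A_D$. For each member $W$, put $v=Q_W(b-A_Dx_D^*)$. Conditionally on everything except $A_D$, the variable $\|A_D^Tv\|^2$ has the law of $\|v\|^2\chi^2_{|D|}/n$.

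A union bound over the $e^{o(n)}$ pairs $(D,W)$ gives $\|A_D^Tv\|=o(1)$. Since $\|x_D^*\|=o(1)$, we obtain
$$g_D+M(W,D)x_D=A_D^TQ_Wb=o(1).$$
Take the inner product with $x_D$, and use $\langle x_D,g_D\rangle=0$ and $M(W,D)\succeq c_0^2I$. This gives $x_D=o(1)$, and then $g_D=o(1)$.

*(i) and (ii) imply (iii).* Let $y$ be $x$ restricted to $\tilde\Gamma$. Applying (ii) to $D\cup(\Gamma\triangle\tilde\Gamma)$ gives $y=x+o(1)$ and $\tilde b-\tilde Ay=r+o(1)$. Since $A'$ is independent of $r$, the same chi-squared union bound gives $(A'_D)^Tr=o(1)$. Hence
$$\tilde A^T(\tilde b-\tilde Ay)=g+o(1).$$
The restriction of this vector to $\tilde\Gamma$ is $o(1)$. The normal equations now give $\tilde x=y+o(1)$, and (iii) follows.

*(i) at the next round.* By (iii), the scores satisfy $\sum_j|s_j-\tilde s_j|=o(n)$. Fix $\kappa>0$, and call $j$ exceptional if $|s_j-\tilde s_j|>\kappa$. There are $o(n)$ exceptional indices.

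Let $I$ and $J$ be the indices of $E$ selected only in the original run and only in the resampled run, respectively. Their sizes differ by $o(n)$. If either consists entirely of exceptional indices, both have size $o(n)$. Otherwise, nonexceptional $i\in I$ and $j\in J$ satisfy $s_j\le s_i\le s_j+2\kappa$. All nonexceptional scores in $I\cup J$ then lie in one interval of length $4\kappa$.

Let $X$ be the largest number of scores $s_j$ in any such interval. Given $z$, the scores are independent with densities at most $B$, so $\mathbb EX(X-1)\le8B\kappa N^2$. Since $|I\cup J|\le X+o(n)$ and $\kappa$ is arbitrary, (i) follows. ∎

**Lemma A.2.** *For every $\beta>0$, $\ \lim_{B\to\infty}\limsup_n\mathbb P(G(\Gamma_\circ)>\beta)=0$.*

*Proof.* Fix $\epsilon$, and take all expectations on the event that $\mathcal R$ and Lemma 4.1 hold. Choose $B$ so large that $2KN/B\le\eta_0n$.

Consider one round, leading from $\Gamma$ to $\Gamma^+$. By Lemma A.1(ii), $\|z\|_\infty=o(1)$. Chebyshev's inequality shows that, with probability tending to one, every colour class $E$ has $|E|\le2N/B$ and $\|z_E\|^2\le C/B$.

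Call a class bad if $\|Q_{\Gamma\setminus E}A_E\|^2>\mu+\epsilon$. Fewer than $K$ classes are bad. Otherwise, let $D$ be the union of $K$ bad classes and put $W=\Gamma\setminus D$. Since $Q_{\Gamma\setminus E}\preceq Q_W$ for each of them, Lemma 4.1(b) gives a contradiction.

Suppose the round removes $I$ and inserts $J$, and put $d=z_J-z_I$. Then $x+d$ is supported on $\Gamma^+$, which contains $\Gamma\setminus E$. Hence $\Psi(\Gamma^+)\le\|r-Q_{\Gamma\setminus E}Ad\|^2$. Since $\langle g,d\rangle=\mu\|z_J\|^2$,
$$\Psi(\Gamma)-\Psi(\Gamma^+)\ge\mu\big(\|z_J\|^2-\|z_I\|^2\big)-\frac CB\big(\epsilon+\mathbf 1_{\{E\text{ bad}\}}\big).$$

Let $I^*,J^*$ be the sets exchanged in passing from $\Gamma$ to the $k$ largest entries of $z$ in magnitude. The sizes of $I^*\cap E$ and $J^*\cap E$ differ by $o(n)$ in probability. Discarding the surplus gives an admissible exchange inside $E$, at a cost of $o(1)$ by Lemma A.1(ii). The actual exchange maximizes the total score, so
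$$\|z_J\|^2-\|z_I\|^2\ge\|z_{J^*\cap E}\|^2-\|z_{I^*\cap E}\|^2-\frac{|E|}{Bn}-o(1).$$
The first two terms on the right have conditional mean $G(\Gamma)/B$. All quantities are bounded on $\mathcal R$, so
$$\mathbb E[\Psi(\Gamma)-\Psi(\Gamma^+)]\ge\frac1B\Big(\mu\,\mathbb EG(\Gamma)-C\epsilon-\frac{CK}B\Big)-o(1).$$
Summed over $B^2$ rounds, the left side is at most $C$. As $T$ is uniform, $\mathbb EG(\Gamma_\circ)\le C(\epsilon+K/B)+o(1)$. Let $B\to\infty$, then $\epsilon\to0$, and use Markov's inequality. ∎

**Lemma A.3.** *For every $\gamma>0$ there are $C_\gamma,\beta_0>0$ with the following property. For each fixed $\beta\in(0,\beta_0)$, with probability tending to one, $G(\Gamma_\circ)\le\beta$ implies that every support visited in Step 2 has $|\Gamma\setminus\Gamma_\circ|\le C_\gamma\beta n$.*

*Proof.* Put $z=z^{\Gamma_\circ}$, and let $\vartheta\le C/n$ be the $k$th largest $z_j^2$. Then
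$$G(\Gamma_\circ)=\sum_{i\in\Gamma_\circ}(\vartheta-z_i^2)_++\sum_{j\notin\Gamma_\circ}(z_j^2-\vartheta)_+.$$
So for all $I\subseteq\Gamma_\circ$ and $J\subseteq\Gamma_\circ^c$,
$$\|z_I\|^2\ge\vartheta|I|-\beta,\qquad\|z_J\|^2\le\vartheta|J|+\beta. \tag{A1}$$

Take a small $\epsilon$ and an integer $R\ge2$, to be fixed in terms of $\gamma$. Take $K,\eta_0$ from Lemma 4.1, and put $m_s=R^s\lceil\beta n\rceil$. Suppose that $|\Gamma\setminus\Gamma_\circ|$ reaches $m_K$. Then Step 2 visits supports $\Gamma_s$ with $|\Gamma_s\setminus\Gamma_\circ|=m_s$ for $s=1,\dots,K$. Put
$$D_s=\Gamma_s\triangle\Gamma_\circ,\qquad E_s=D_s\setminus\bigcup_{u<s}D_u,\qquad D=\bigcup_sD_s,\qquad W=\Gamma_\circ\setminus D.$$
If $\beta_0$ is small, then $|D|\le4m_K\le\min\{k,\eta_0n\}$.

Choose $s$ such that $E=E_s$ satisfies Lemma 4.1(b). Put $O=D_s\setminus E$, so that $|O|\le4m_s/R$. Let $d=x^{\Gamma_s}-x^{\Gamma_\circ}$. As in Lemma 4.2, $\|Ad\|^2=d_D^TM(W,D)d_D$. For $\epsilon\le c_0^2/2$, this gives
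$$\begin{aligned}\|Ad\|^2&\ge(\mu-\epsilon)\|d_E\|^2-2\epsilon\|d_E\|\|d_{D\setminus E}\|+c_0^2\|d_{D\setminus E}\|^2\\&\ge(\mu-2\epsilon)\|d_E\|^2+\tfrac12c_0^2\|d_O\|^2.\end{aligned}$$

Let $I=\Gamma_\circ\setminus\Gamma_s$ and $J=\Gamma_s\setminus\Gamma_\circ$. Then $d_I=-z_I$ and $\langle g^{\Gamma_\circ},d\rangle=\mu\langle z_J,d_J\rangle$. Substituting into (3.1) and minimizing over $d_J$ gives
$$\begin{aligned}\Psi(\Gamma_s)-\Psi(\Gamma_\circ)&\ge(\mu-2\epsilon)\|z_{I\cap E}\|^2-\frac{\mu^2}{\mu-2\epsilon}\|z_{J\cap E}\|^2-\frac2{c_0^2}\|z_{J\cap O}\|^2\\&\ge-C\Big(\epsilon+\frac1R\Big)\frac{m_s}n.\end{aligned}$$
The last step uses (A1) and $\beta\le m_s/(Rn)$.

Step 2 never increases its penalized objective, so the left side is at most $-\gamma m_s/n$. This is a contradiction once $C(\epsilon+1/R)<\gamma$. The lemma follows with $C_\gamma=2R^K$. ∎

**Proof of Theorem 5.2.** Choose $\epsilon\in(0,1)$ such that $\nu=\mu+\epsilon<1/\alpha$. We choose $\gamma$, then $\beta$, then $B$. Suppose $G(\Gamma_\circ)\le\beta$, and discard events of probability $o(1)$.

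Let $\Gamma$ be the final support. By Lemmas A.1 and A.3, for every pair $D=\{i,j\}$ we have $|\Gamma\triangle\tilde\Gamma_\circ|\le3C_\gamma\beta n$, where $\tilde\Gamma_\circ$ comes from resampling $D$. Consider the $(k-1)$-sets $W$ that avoid $D$ and satisfy $|W\triangle\tilde\Gamma_\circ|\le3C_\gamma\beta n+1$. These sets and their projections $Q_W$ are independent of $A_D$. They number at most $e^{h(\beta)n}$, where $h(\beta)\to0$ as $\beta\to0$. For small $\beta$, (4.4) and a union bound therefore give
$$\|Q_{\Gamma\setminus\{i\}}A_{\{i,j\}}\|^2\le\nu\quad\text{for all }i\in\Gamma,\ j\notin\Gamma.$$

At termination, no exchange lowers $\Psi$ by $2\gamma/n$ or more. Lemma 3.1 and (4.2)–(4.3) give
$$\|g\|_\infty^2/\nu-\nu\theta^2\le2\gamma/n\le C\gamma\|g\|_\infty^2.$$
Thus $\alpha(\Gamma)^2\ge\nu^{-2}-C\gamma$, which exceeds $\alpha^2$ when $\gamma$ is small.

It remains to bound the sensitivity. Since $\Psi(\Gamma)\le\Psi(\Gamma_\circ)$, equations (3.1), (4.1) and (A1) give
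$$\|x^\Gamma-x^{\Gamma_\circ}\|^2\le C\|z^{\Gamma_\circ}_{\Gamma\setminus\Gamma_\circ}\|^2\le CC_\gamma\beta.$$
The same argument applies to a run with one column resampled, which has the same law. With Lemma A.1(iii), we obtain
$$\operatorname{Sens}(F)\le CC_\gamma\beta+2\,\mathbb P(G(\Gamma_\circ)>\beta)+o(1).$$
The probability that the output is not $\alpha$-stable is at most $\mathbb P(G(\Gamma_\circ)>\beta)+o(1)$. By Lemma A.2, taking $\beta$ small and then $B$ large makes both bounds less than $\xi$. ∎
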